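# What second moments can remember: a sharp limit for on-line learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line algorithm with a matrix learning rate remembers its inputs through weighted second moments. We find the best performance possible with such a memory and unlimited computation. The teacher is a single layer with $N$ Gaussian weights, finitely many outputs and a log-concave likelihood, and it labels $\alpha N$ Gaussian inputs. The learner distributes the inputs freely among $L$ exactly stored second-moment matrices and has $S$ further bits. If $L(S+N\ln N)=o(N^2)$, then as $N\to\infty$ no such learner estimates or generalizes better than the Kullback–Leibler projection on Gaussians, whose learning curve we compute. If $L\le N$ and $LS/N^2\to\infty$, the off-line Bayes mean square error can be reached. The reason for the limit is that second moments lose the negentropy of the local field of each example. For the noiseless Boolean perceptron, the best generalization error below the threshold decays as $0.597/\alpha$, between the classical on-line and off-line values $0.883/\alpha$ and $0.442/\alpha$.

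&nbsp;

In the statistical mechanics of learning, off-line learning (OfL) lets every example act on the weights until equilibrium is reached. On-line learning (OnL) sees each example once and keeps only a summary. A basic question is how much the summary loses. For the noiseless perceptron, the Bayes OfL error decays as $0.442/\alpha$ [1, 2], while the optimized OnL rule with a scalar learning rate has exactly twice that error [3].

Opper [4] and Solla and Winther [5] obtained OnL algorithms by projecting the posterior on a tractable family after each example. Caticha and de Oliveira [6] applied the Gaussian projection to general potentials. They found gradient descent on an effective potential, with a tensorial learning rate, and regarded it as the OnL scheme closest to OfL. The projection, however, is optimal only for one step and only among Gaussians. Another learner might weight the examples with the future in mind, keep many matrices, or decode them in a better way.

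We show that for log-concave teachers with finitely many outputs none of this helps, as long as $L(S+N\ln N)=o(N^2)$. The bound is information theoretic and places no restriction on how the learner computes. We first solve the dynamics of the Gaussian projection, which serves as a benchmark. We then prove an inequality for what any second-moment summary must forget, and combine the two. Finally we show that the condition on $LS$ is of the right order, and apply the result to the perceptron and its factor of two.

Let the teacher be $w\sim N(0,I_N)$ and let the inputs $x_\mu\sim N(0,I_N/N)$, $\mu\le\alpha N$, be independent. The output $y_\mu$ lies in a finite set $\mathcal Y$ and is drawn from $p(y|h_\mu)$, where $h_\mu=w\cdot x_\mu$. **Throughout, each $p(y|\cdot)$ is log-concave and not almost everywhere zero.** Thus the potential $-\ln p$ is convex, but it may be nonsmooth or infinite. This covers the noiseless perceptron and probit, logistic and quantized linear teachers. It does not cover randomly flipped labels. Limits are taken as $N\to\infty$ at fixed $\alpha$, and $K$ denotes constants independent of $N$.

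With $\xi$ standard normal, define

$$Z(y,t,v)=E\,p(y|t+\sqrt v\,\xi),\qquad g=\partial_t\ln Z,\qquad r=-\partial_t^2\ln Z,\qquad a=\frac r{1-vr}.$$

Here $-\ln Z$ is the effective OnL potential. Let $\rho_{y,t,v}$ be the law of $h\sim N(t,v)$ given the output $y$. It has mean $t+vg$ and variance $v-v^2r=v/(1+av)$. The *Gaussian projection* [4, 6] starts from $m=0$, $C=I$ and updates

$$m'=m+g\,Cx,\qquad C'^{-1}=C^{-1}+a\,xx^T, \tag{1}$$

with $g$ and $a$ evaluated at $(y,\,m\cdot x,\,x^TCx)$.

Let $E_v$ be the average over $t\sim N(0,1-v)$ and $y\sim Z(\cdot,t,v)$, and put

$$F(v,u)=E_v\frac a{1+au},\qquad J(v)=\tfrac12E_v\ln(1+av),\qquad \varepsilon(v)=1-E_v\max_{y'}Z(y',t,v).$$

We shall see that

$$\frac1{v(\alpha)}=1+\int_0^\alpha F\big(v(s),v(\alpha)\big)\,ds \tag{2}$$

has a unique continuous solution with values in $(0,1]$. Set $\Lambda(\alpha)=\int_0^\alpha J(v(s))\,ds$.

An *$(L,S)$ learner* has a memory $M$ consisting of $S$ bits and $L\ge1$ real $N\times N$ matrices, called registers, which start at zero. On receiving an example it adds $xx^T$ to one register and rewrites the bits. The choice of register, the new bits and the final answers are arbitrary measurable functions of the time, the whole memory, the current example or test input, and a random seed.

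Such a learner can keep any family of sums $\sum_\mu a_\mu x_\mu x_\mu^T$ whose weights jointly take at most $L$ values. The class therefore contains the algorithms of [6] for every potential and temperature, and the extended Kalman filter, once their weights and estimates are rounded. The *rounded projection* is (1) with two changes:

- $a$ is replaced by $\min(\ell,\lfloor\ell a\rfloor/\ell)$, for integers $\ell\to\infty$ with $\ell^2\ln N=o(N)$;
- $m'$ is projected on the ball $|m|^2\le4N$, and its coordinates are rounded toward zero to multiples of $N^{-2}$.

It is an $(\ell^2+1,\,O(N\ln N))$ learner, and $\ell$ may grow arbitrarily slowly.

**Theorem.** *Under the assumptions above, the following hold after $\lfloor\alpha N\rfloor$ examples.*

*(a) If $L(S+N\ln N)=o(N^2)$, then for every sequence of $(L,S)$ learners, every estimate $\hat w$ and every prediction $\hat y$ of a fresh output,*

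$$\limsup\frac{I(w;M)}N\le\Lambda(\alpha),\qquad \liminf\frac{E|\hat w-w|^2}N\ge v(\alpha),\qquad \liminf P(\hat y\ne y)\ge\varepsilon(v(\alpha)).$$

*(b) The rounded projection attains all three bounds. The exact algorithm (1) attains the third, and has $|m-w|^2/N\to v(\alpha)$ in probability.*

*(c) If $L\le N$ and $LS/N^2\to\infty$, some $(L,S)$ learner has $E|\hat w-w|^2/N$ within $o(1)$ of the OfL Bayes value.*

We begin with some bounds, uniform for $v$ in a compact subset of $(0,\infty)$. Convolution preserves log-concavity [7], so $0\le r<1/v$ and $|g|\le K(1+|t|)$. Higher $t$-derivatives of $\ln Z$ are, up to powers of $v$, cumulants of a log-concave law of variance at most $v$, and so are bounded. Derivatives in $v$ reduce to these through $\partial_vZ=\frac12\partial_t^2Z$.

To bound $a$, let $f$ be $p(y|\cdot)$ times the $N(t,v)$ density. Fix a bounded interval $U$ on which $p(y|\cdot)$ is bounded away from zero, and a point $h$ with $f(h)\ge\frac12\sup f$. For $\theta=1/(1+t^2)$, log-concavity gives $f\ge\sup f/K$ on $(1-\theta)h+\theta U$. The density $f/Z$ is thus at most $K(1+t^2)$. Its variance is then at least $(1+t^2)^{-2}/K$, and $a\le K(1+t^4)$.

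Hence $g,r,a$ and all their derivatives grow at most polynomially in $t$. In particular $F$ and $J$ are locally Lipschitz for $v\in(0,1]$. Equation (2) says that $u=v(\alpha)$ solves

$$u+\int_0^\alpha uF(v(s),u)\,ds=1. \tag{3}$$

The left side has slope at least one in $u$. Two solutions therefore satisfy $|v_1-v_2|(\alpha)\le K\int_0^\alpha|v_1-v_2|$, and they coincide. Existence will come from the next lemma. Write $e=w-m$, $\langle k_1,k_2\rangle=k_1^Tk_2/N$ and $\mathrm{Tr}=N^{-1}\mathrm{tr}$.

**Lemma 1.** *For the exact and the rounded projection, after $\lfloor sN\rfloor$ examples with $s\le\alpha$, and for every continuous $f$ on $[0,1]$, in probability*

$$\mathrm{Tr}\,C\to v(s),\qquad \langle e,f(C)e\rangle-\mathrm{Tr}\,Cf(C)\to0,\qquad \langle m,e\rangle\to0,\qquad -\tfrac1N\ln\det C\to2\Lambda(s).$$

*Also $\mathrm{Tr}\,C^{-1}\le K$ with probability tending to one.*

*Proof.* Condition on $w$, with $\langle w,w\rangle\to1$. Let $v_*=\frac12|\mathcal Y|^{-2\alpha}$, and stop the process when $\mathrm{Tr}\,C<v_*$ or $\langle m,m\rangle>2$. Since $0<C\le I$, at each step the bounds $|x|\le2$, $|m\cdot x|\le\ln N$ and $|x^TCx-\mathrm{Tr}\,C|\le v_*/2$ fail with probability smaller than any power of $N$. We may skip the examples for which they fail.

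For $z\in\Omega=\{\mathrm{Re}\,z\ge-\frac12\}$, put

$$R=(C^{-1}+z)^{-1},\qquad \kappa=\frac1{1+z},\qquad B=R/\kappa,\qquad b=\frac a{1+a\,x^TRx}.$$

Then $\|B\|\le1$ and $|\kappa|\le2$. Also $|b|\le a$, because $\mathrm{Re}\,x^TRx\ge0$. We adjoin the point $z=\infty$, where $B=I$ and $\kappa=0$. The rank-one inversion formula gives $B'=B-\kappa b\,Bxx^TB$.

Let $k_1,k_2\in\{m,e\}$, with sign $\sigma_i=1$ for $m$ and $\sigma_i=-1$ for $e$. The one-step increments of (1) are

$$\begin{aligned}
N\Delta\langle k_1,Bk_2\rangle&=g(\sigma_2k_1+\sigma_1k_2)^TBCx+\sigma_1\sigma_2g^2\,x^TBC^2x\\
&\qquad-\kappa b\prod_{i=1,2}\big(k_i^TBx+\sigma_ig\,x^TBCx\big),\\
N\Delta\,\mathrm{Tr}\,BC&=-r\,x^TBC^2x-\kappa b\,\big[x^TB^2Cx-r(x^TBCx)^2\big],\\
N\Delta\,\mathrm{Tr}\,R&=-b\,x^TR^2x .
\end{aligned} \tag{4}$$

The right sides have bounded moments. Replacing each $x^Tf(C)x$ by $\mathrm{Tr}f(C)$, also inside $g,r,b$, changes their conditional means by $O(N^{-1/2})$. Rounding changes them by $O(1/\ell)$. So the drifts are bounded and the martingale parts vanish.

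The functions of $C$ given by the matrices $B$ span a dense subspace of the continuous functions on $[0,1]$. It follows that the spectral measures $f\mapsto\mathrm{Tr}f(C)$ and $f\mapsto\langle k_1,f(C)k_2\rangle$ are tight as processes in $s$. Fix a subsequential limit and keep the same notation for it. Up to the limiting stopping time, its time derivatives are the expectations of (4) with the replacement just made. In these expectations the linear forms $k_i^Tf(C)x$ are jointly Gaussian, with covariances given by the spectral measures.

Call a state *matched* if $\langle e,f(C)e\rangle=\mathrm{Tr}\,Cf(C)$ and $\langle m,f(C)e\rangle=0$ for all $f$. Define the defects

$$D_1(z)=\langle e,Be\rangle-\mathrm{Tr}\,BC,\qquad D_2(z)=\langle m,Be\rangle,\qquad \bar D=\sup_{\Omega\cup\{\infty\}}(|D_1|+|D_2|).$$

In a matched state the defects have no drift. Indeed $e\cdot x$ then has variance $v=\mathrm{Tr}\,C$ and is independent of the linear forms in $m$. Given those forms and $y$, it has mean $vg$ and variance $v-v^2r$. By Gaussian regression, $e^Tf(C)x$ has conditional mean $g\,\mathrm{Tr}\,Cf(C)$, and $(e^TBx-g\,\mathrm{Tr}\,BC)^2$ has conditional mean $\mathrm{Tr}\,B^2C-r(\mathrm{Tr}\,BC)^2$. Differentiating $\sum_yZ=1$ gives $E[g|t]=0$ and $E[g^2-r|t]=0$. Substitution in (4) makes both drifts zero.

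We compare a general state with the matched state that has the same $\mathrm{Tr}f(C)$ and $\langle m,f(C)m\rangle$. Let $\psi(y,t)$ be any of the products of $g,r,b$ in (4), and let $X_1,X_2$ be linear forms. Regress them on $h$ and integrate by parts in the directions independent of $h$. This shows that $E\psi X_1$ is linear, and $E\psi X_1X_2-E\psi\,EX_1X_2$ is bilinear, in the covariances of the $X_i$ with $t$ and $h$.

The coefficients are built from $E[h^i\partial_t^j\psi]$ with $i+j\le2$. They are bounded and Lipschitz in the covariance matrix of $(t,h)$, uniformly in $z$. To see this, write $t=\lambda h+t_\perp$ and differentiate in $\lambda$, $\mathrm{Var}\,t_\perp$ and $\mathrm{Var}\,h$, noting that $\mathrm{Var}\,h\ge v_*$ in both states. The derivatives fall on $\psi$ or on the density of $h$, never on $p$.

The covariances with $t$ and $h$ involve only $I$, $B$ and $BC$. Since $BC=C+(C-B)/z$, the defects belonging to $BC$ are $D_i(0)+(D_i(0)-D_i(z))/z$. These are at most $5\bar D$ in modulus for $|z|\ge\frac12$, and also for $|z|\le\frac12$ by the maximum principle. The only other terms contain $\kappa B^2=\kappa B-\partial_zB$. Consequently

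$$\partial_sD_i=\beta\,\partial_zD_i+O(\bar D),\qquad \beta(s,z)=E\frac a{1+a\,\mathrm{Tr}R},$$

uniformly in $z$, with no transport term at $z=\infty$.

The function $\beta$ is bounded, is Lipschitz in $z$, and has nonnegative real part. The characteristics $dz/ds=-\beta$, followed backward in time, therefore stay in $\Omega$. Since $\bar D(0)=0$, we get $\bar D(s)\le K\int_0^s\bar D$, and so $\bar D\equiv0$.

Now $\langle m,m\rangle=1-v$, and $G=\mathrm{Tr}R$ obeys $\partial_sG=F(v(s),G)\,\partial_zG$ with $G(0,z)=1/(1+z)$. Along the characteristic ending at $(s,0)$, $G$ is constant and equal to $v(s)$. That characteristic starts at $z=\int_0^sF(v(s'),v(s))\,ds'$, which is (2).

The increments of $-\ln\det C$ are $\ln(1+a\,x^TCx)$, which gives the limit $2\Lambda$. Those of $\mathrm{tr}\,C^{-1}$ are $a|x|^2$, which gives the last claim. By (5) below, $J\le\ln|\mathcal Y|$. Hence $\mathrm{Tr}\,C\ge(\det C)^{1/N}$ yields $v(s)\ge2v_*$. Since also $\langle m,m\rangle\le1$ in the limit, the process is not stopped before time $\alpha$. ∎

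The function $J$ has an information-theoretic meaning. The *negentropy* $\mathcal N(\rho)$ is the Kullback–Leibler divergence of $\rho$ from the Gaussian with the same mean and variance. Let $\mathcal I(v)=I(h;y|t)$, where $t\sim N(0,1-v)$ and $h\sim N(t,v)$. Subtracting differential entropies gives

$$J(v)=\mathcal I(v)-E_v\,\mathcal N(\rho_{y,t,v}). \tag{5}$$

At $v=0$ we take $\rho$ to be the point mass at $t$, and $\mathcal N=J=0$. The function $\mathcal I=H(y|t)-H(y|h)$ is continuous on $[0,1]$ and vanishes at zero. Since $0\le J\le\mathcal I$, the same is true of $J$.

By (5), the Gaussian projection keeps the information in an example except for the negentropy of its field. We must show that every learner loses that part too. For any observation $\mathcal G$, write $m_{\mathcal G}=E[w|\mathcal G]$ and $v_{\mathcal G}=(1-\langle m_{\mathcal G},m_{\mathcal G}\rangle)_+$. The next lemma is a form of the classical fact that random projections are Gaussian [8].

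**Lemma 2.** *Suppose $E\|\mathrm{Cov}(w|\mathcal G)\|_F^2=o(N^2)$. Then, in probability, $|w-m_{\mathcal G}|^2/N-v_{\mathcal G}\to0$, and $\langle w-m_{\mathcal G},d\rangle\to0$ for every $\mathcal G$-measurable $d$ with $\langle d,d\rangle$ tight.*

*Suppose also that $v_{\mathcal G}$ converges in law to a random $v$, and let $(x,y)$ be a fresh example. Then $I(w;y|\mathcal G,x)\to E\,\mathcal I(v)$, and the least probability of mispredicting $y$ from $(\mathcal G,x)$ tends to $E\,\varepsilon(v)$. Moreover $\mathrm{Law}(h|\mathcal G,x,y)$ converges in law, for the Wasserstein metric $W_2$, to $\rho_{y,t,v}$ with $(t,y)$ distributed as in $E_v$.*

*Proof.* The claim about $d$ is Chebyshev's inequality. Taking $d=m_{\mathcal G}$ and using $\langle w,w\rangle\to1$ gives the claim about $v_{\mathcal G}$.

Two conditionally independent copies $e^1,e^2$ of $w-m_{\mathcal G}$ satisfy $E\langle e^1,e^2\rangle^2\to0$. Let $\chi=E[\exp(i\theta e^1\cdot x)|\mathcal G,x]$. Averaging $\chi$ and $|\chi|^2$ over $x$ shows that $E|\chi-\exp(-\theta^2v_{\mathcal G}/2)|^2\to0$. So $\mathrm{Law}(h|\mathcal G,x)$ converges in law to $N(t,v)$, with $t\sim N(0,1-v)$.

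Each $p(y|\cdot)$ is bounded and has at most two discontinuities, which almost surely carry no limiting mass. The probabilities of the outputs, and the laws conditioned on them, therefore converge. Boundedness of $Eh^4$ upgrades weak convergence to $W_2$. ∎

We need a truncated negentropy. The Donsker–Varadhan formula states that $\mathrm{KL}(P\|Q)=\sup_f(E_Pf-\ln E_Qe^f)$ over bounded $f$. On the line a countable family of Lipschitz functions suffices. So there are bounded Lipschitz $f_1=0,f_2,\dots$, with $Ee^{f_i(\xi)}=1$, such that $\mathcal N(\rho)=\sup_i\int f_i\,d\rho^\circ$, where $\rho^\circ$ is $\rho$ standardized.

Set $\mathcal N_j(\rho)=\max_{i\le j}\int f_i\,d\rho^\circ$ if $\rho$ has mean in $(-j,j)$ and standard deviation in $(1/j,j)$, and $\mathcal N_j(\rho)=0$ otherwise. These functionals are nonnegative and lower semicontinuous for $W_2$, and they increase to $\mathcal N$.

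Consider a batch of $n=O(N)$ inputs, forming the rows of a matrix $X$ independent of the past information $\mathcal G$. Let $\mathcal H$ be an observation containing $(\mathcal G,X)$, with $I(w;\mathcal H)<\infty$. A *summary* consists of $S$ bits and a partition of the batch into $L$ classes, both arbitrary functions of $\mathcal H$, together with $\sum x_\mu x_\mu^T$ over each class. Let $\Xi$ be the covariance matrix of the vector $(h_\mu,h_\mu^2)_{\mu\le n}$ given $\mathcal H$.

**Lemma 3 (what a summary forgets).** *Suppose there are integers $k$ with*

$$kL=o(N),\qquad S+N\ln(2L)=o(kN),\qquad kL\,E\|\Xi\|_F^2=o(N^2).$$

*Then for every fixed $j$,*

$$I(w;\mathcal H\,|\,\mathcal G,\text{summary})\ \ge\ \sum_{\mu\le n}E\,\mathcal N_j\big(\mathrm{Law}(h_\mu|\mathcal H)\big)-o(N).$$

*Proof.* Second moments do not change when the examples in a class are mixed by a rotation, whereas a rotation makes their fields Gaussian. We test this on $k$ replicas of the teacher at once, so that the bits are paid for only once.

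Fix a small $\eta>0$. Constants may depend on $j$, but only $K_\eta$ and the $o(\cdot)$ terms depend on $\eta$. Give each example a type $(f,\theta,\sigma)$. Here $f$ is the maximizer in $\mathcal N_j(\mathrm{Law}(h_\mu|\mathcal H))$, and $\theta,\sigma$ are the mean and standard deviation of that law, rounded to a grid of mesh $\eta$. Examples outside the cutoffs get a null type. Splitting the classes by type gives at most $K_\eta L$ *cells* $c$, of sizes $n_c$.

Let $\Pi$ consist of the bits and the class and type of every example. Then $H(\Pi)=o(kN)$. Let $\mathcal A$ consist of $\mathcal G$, $\Pi$, and the sums of $x_\mu$ and of $x_\mu x_\mu^T$ over each cell. It determines the summary and is a function of $\mathcal H$. So it suffices to bound $I(w;\mathcal H|\mathcal A)$ from below.

Let $O$ act on the rows of each cell by an independent Haar orthogonal matrix fixing the all-ones vector $\mathbf 1$. The cell sums determine the orbit of $X$, since they determine the Gram matrix of the columns of $[X_c,\mathbf 1]$. The Gaussian law is invariant under $O$. Its conditional law given the cell sums is therefore the law $Q$ of $OX$. By the chain rule,

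$$E\,\mathrm{KL}(P_{X|\mathcal A}\|Q)\le I(X;\mathcal G,\Pi)\le H(\Pi).$$

Draw $W=(w^1,\dots,w^k)$ independently from the posterior given $\mathcal H$. Conditional independence gives $I(W;X|\mathcal A)\le I(W;\mathcal H|\mathcal A)\le kI(w;\mathcal H|\mathcal A)$.

Call a cell *active* if it is not null and $n_c>k$. For an active cell, let $Y_c$ be the $n_c\times k$ matrix with entries $(x_\mu\cdot w^i-\theta_c)/\sigma_c$. Replacing $X$ by $OX$ replaces $Y_c$ by $O_cY_c$. Let $\Psi_c(Y)$ be the sum of $f_c$ over the entries of $Y$, and put $\psi_c(Y)=\ln E_Oe^{\Psi_c(O_cY)}$. The Donsker–Varadhan formula for $\mathrm{KL}(P_{X|W,\mathcal A}\|Q)$ gives

$$kI(w;\mathcal H|\mathcal A)+H(\Pi)\ \ge\ E\sum_{c\ \rm active}\big[\Psi_c(Y_c)-\psi_c(Y_c)\big]. \tag{6}$$

Cells of size at most $k$ contain $o(N)$ examples in all. Hence

$$E\sum_c\Psi_c(Y_c)\ge k\sum_\mu E\,\mathcal N_j\big(\mathrm{Law}(h_\mu|\mathcal H)\big)-K\eta kN-o(kN). \tag{7}$$

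It remains to bound $\psi_c$. This function is constant on orbits and is $K\sqrt{n_ck}$-Lipschitz in Frobenius norm. For a standard Gaussian matrix $\Gamma_c$, Jensen's inequality and $Ee^{f_c(\xi)}=1$ give $E\psi_c(\Gamma_c)\le0$. The set $\{Y:Y^T\mathbf 1=0,\ Y^TY=n_cI\}$ is a single orbit. If $d(Y)$ denotes the distance to it, then

$$\psi_c(Y_c)\le K\sqrt{n_ck}\,\big(d(Y_c)+E\,d(\Gamma_c)\big). \tag{8}$$

Remove the component along $\mathbf 1$, take the polar decomposition, and use $(\sqrt\lambda-\sqrt{n_c})^2\le|\lambda-n_c|$. With $\|\cdot\|_1$ the trace norm, this gives

$$d(Y)^2\le2|Y^T\mathbf 1|^2/n_c+\|Y^TY-n_cI\|_1 .$$

Suppose the columns $Y^i$ are independent copies of a centred vector with covariance $\Sigma$. Each off-diagonal entry of $Y^TY$ has mean square $\|\Sigma\|_F^2$, and $\|\cdot\|_1\le\sqrt k\,\|\cdot\|_F$. Therefore

$$E\,d(Y)^2\le k\Big(E\big||Y^1|^2-n_c\big|+3\sqrt k\,\|\Sigma\|_F\Big). \tag{9}$$

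For $\Gamma_c$ this is at most $5k\sqrt{kn_c}$. Its sum over the cells is at most $5k\sqrt{K_\eta kLn}=o(kN)$.

For $Y_c$ we condition on $\mathcal H$ and centre the entries, which moves each by at most $K\eta$. Let $\Xi_c$ be the diagonal block of $\Xi$ belonging to the cell. Then $\|\Sigma\|_F\le K\|\Xi_c\|_F$. The variable $|Y^1|^2$ has mean $n_c(1+O(\eta))$. It is affine in the $(h_\mu,h_\mu^2)$ with bounded coefficients, so its variance is at most $Kn_c\|\Xi_c\|_F$. By (9),

$$E[d(Y_c)^2|\mathcal H]\le Kk\big(\eta n_c+(\sqrt k+1/\eta)\|\Xi_c\|_F\big).$$

Since $\sum_c\|\Xi_c\|_F\le\sqrt{K_\eta L}\,\|\Xi\|_F$, we get $E\sum_cd(Y_c)^2\le K\eta kN+o(kN)$. Cauchy–Schwarz in (8) now gives $E\sum_c\psi_c(Y_c)\le K\sqrt\eta\,kN+o(kN)$. Insert this and (7) in (6), divide by $k$, and let $\eta\to0$. ∎

We can now compare an arbitrary learner with the benchmark. Lemma 3 bounds its gain of information in terms of its current error. In turn, its error can be below the benchmark only if it already holds excess information. These two facts close into a Gronwall inequality.

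*Proof of (a).* Run the rounded projection alongside the learner, indexing registers by pairs. If $\ell$ grows slowly enough, the joint learner still satisfies $\vartheta:=L(S+N\ln N)/N^2\to0$. Put

$$k=\lceil\sqrt\vartheta\,N/L\rceil,\qquad \zeta=\vartheta^{1/4}.$$

Cut the examples into $\alpha/\delta$ consecutive batches of $\delta N+O(1)$ examples. We construct increasing observations $\mathcal G_b$, which contain the random seed and determine the joint memory after $b$ batches. Before the first batch only the seed is known.

We make the posterior covariances small by adding weak side information, a standard device [9]. For a vector $U$ with finite moments and independent standard Gaussian noise $\boldsymbol\xi$,

$$\frac d{d\gamma}E\,\mathrm{tr\,Cov}(U|\sqrt\gamma\,U+\boldsymbol\xi)=-E\|\mathrm{Cov}(U|\sqrt\gamma\,U+\boldsymbol\xi)\|_F^2, \tag{10}$$

also under further conditioning. This observation carries at most $\gamma E|U|^2/2$ nats.

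Let $\mathcal G_b$ be everything retained so far, together with such an observation of $w$. Let $\mathcal H_b$ add the next batch and such an observation of each $(h_\mu,h_\mu^2)$. Let $\mathcal H_b^\mu$ be $\mathcal H_b$ without example $\mu$ and its side observation, where $\mu$ is uniform in the batch.

Apply (10) to each of the three observations, add the identities, and integrate over $[0,\zeta]$. This yields one value $\gamma\le\zeta$ for which

$$E\|\mathrm{Cov}(w|\mathcal G_b)\|_F^2+E\|\mathrm{Cov}(w|\mathcal H_b^\mu)\|_F^2+E\|\Xi\|_F^2\le KN/\zeta .$$

Since $kL\le2\sqrt\vartheta N$ and $\vartheta\ge1/N$, the hypotheses of Lemmas 2 and 3 hold. The side observations carry $o(N)$ nats. After the last batch only the observation of $w$ is added.

Call a batch *exceptional* if $E|m_{\mathcal H_b}-m_{\mathcal G_b}|^2>\sqrt\delta\,N$. For an exceptional batch we retain all of $\mathcal H_b$. For any other batch we retain $\mathcal G_b$ and the summary made by the joint learner. Each exceptional batch lowers $E|w-m_{\mathcal G_b}|^2/N$ by at least $\sqrt\delta$, so there are at most $\delta^{-1/2}$ of them.

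Starting from any subsequence, pass to a further one on which:

- the set of exceptional batches is fixed;
- $I(w;\mathcal G_b)/N$ converges to a number $i_b$;
- $(v_{\mathcal G_b},v_{\mathcal H_b^\mu})$ converges in law to $(v_b,v_b')$.

The examples of a batch are independent given $w$ and $\mathcal G_b$. By subadditivity and Lemma 2,

$$\limsup I(w;\mathcal H_b|\mathcal G_b)/N\le\delta\,E\,\mathcal I(v_b)\le\delta\ln|\mathcal Y|.$$

Next apply Lemma 2 to $\mathcal H_b^\mu$, for which example $\mu$ is fresh. By Pinsker's inequality, the side observation of that example changes the conditional law of $h_\mu$ by $o(1)$ in mean total variation. Fourth moments are bounded, so $\mathrm{Law}(h_\mu|\mathcal H_b)$ converges in law, for $W_2$, to $\rho_{y,t,v_b'}$.

Now use Lemma 3 and lower semicontinuity, let $j\to\infty$, and apply (5). For a batch that is not exceptional this gives

$$i_{b+1}-i_b\le\delta\,E\big[\mathcal I(v_b)-(\mathcal I-J)(v_b')\big].$$

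As $\mathcal H_b^\mu$ lies between $\mathcal G_b$ and $\mathcal H_b$, Cauchy–Schwarz gives $E|v_b-v_b'|\le2\delta^{1/4}$ for such a batch. Since $\mathcal I-J$ is uniformly continuous,

$$i_{b+1}-i_b\le\delta\,\big[E\,J(v_b)+\omega(\delta)\big], \tag{11}$$

where $\omega(\delta)$ denotes quantities that tend to zero with $\delta$ and do not depend on the learner.

The inequality in the other direction is

$$\Delta_b:=i_b-\Lambda(b\delta)\ \ge\ \tfrac14E|v_b-v(b\delta)|. \tag{12}$$

To prove it, write $\mathcal G=\mathcal G_b$ and $s=b\delta$. Let $(m,C)$ be the state of the rounded projection, which $\mathcal G$ determines. Put $d=m_{\mathcal G}-m$ and $A=(C+\eta I)^{-1}\ge\frac12I$, with $0<\eta\le1$. Lemmas 1 and 2 give, up to terms that vanish in probability,

$$v(s)=v_{\mathcal G}+\langle d,d\rangle,\qquad \langle w-m_{\mathcal G},A(w-m_{\mathcal G})\rangle=\langle e,Ae\rangle-\langle d,Ad\rangle\le1-\tfrac12\langle d,d\rangle .$$

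Also $N^{-1}\ln\det A\ge-N^{-1}\ln\det C-\eta\,\mathrm{Tr}\,C^{-1}$. Let $q$ be the density of $N(m_{\mathcal G},A^{-1})$ and $q_0$ the prior density. To the same accuracy,

$$\frac1N\ln\frac{q(w)}{q_0(w)}\ge\Lambda(s)-K\eta+\tfrac14|v_{\mathcal G}-v(s)|.$$

Using $(q+q_0)/2$ as a trial posterior gives $I(w;\mathcal G)\ge E(\ln(q/q_0))_+-\ln2$. Letting $N\to\infty$ and then $\eta\to0$ proves (12).

Since $J$ is bounded and locally Lipschitz, $|J(v')-J(v)|\le K|v'-v|$ for $v\in[2v_*,1]$ and $v'\in[0,1]$. Combining (11) and (12),

$$\Delta_{b+1}\le(1+K\delta)\Delta_b+\delta\,\omega(\delta),$$

with an additional term $\delta\ln|\mathcal Y|$ for exceptional batches. As $\Delta_0=0$,

$$\Delta_{\alpha/\delta}\le e^{K\alpha}\big(\alpha\,\omega(\delta)+\sqrt\delta\ln|\mathcal Y|\big),$$

which tends to zero with $\delta$. The final memory is a function of $\mathcal G_{\alpha/\delta}$, so this proves the bound on information. By Lemma 2 the two errors are asymptotically at least $Ev_{\alpha/\delta}$ and $E\varepsilon(v_{\alpha/\delta})$. By (12) and the continuity of $\varepsilon$, these tend to $v(\alpha)$ and $\varepsilon(v(\alpha))$ as $\delta\to0$. ∎

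*Proof of (b).* Lemma 1 gives $\langle e,e\rangle\to v(\alpha)$. For the rounded projection this also holds in mean, because $\langle m,m\rangle\le4$. On a fresh input, $m\cdot x$ and $e\cdot x$ are asymptotically independent Gaussians with variances $1-v(\alpha)$ and $v(\alpha)$. The prediction that maximizes $Z(y,m\cdot x,v(\alpha))$ thus has limiting error $\varepsilon(v(\alpha))$. Finally, the trial posterior argument for (12), with $q$ centred at $m$, gives $\liminf I(w;M)/N\ge\Lambda(\alpha)$. ∎

The proof suggests where the threshold lies. Each register hides a rotation with about $(N/L)^2$ parameters, so about $N^2/L$ bits should be enough to undo all the rotations.

*Proof of (c).* Send consecutive blocks of at most $n_0=\lceil\alpha N/L\rceil$ examples to separate registers. Store the outputs, and quantize the first $\min(2n_0,N)$ coordinates of each $\sqrt N x_\mu$. Since $S/(Nn_0)\to\infty$, this can be done with mean square error $o(1)$ per coordinate. At the end, draw $X'$ from the conditional law of $X$ given the registers and the quantized coordinates. It has the law of $X$ and is independent of $w$.

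We claim that $E\|X'-X\|_F^2=o(N)$. This is immediate if $2n_0\ge N$. Otherwise, in each block $X_c'=OX_c$ for some orthogonal $O$. If $A$ denotes the first $2n_0$ columns of $\sqrt NX_c$, then

$$\|X_c'-X_c\|_F\le\|X_c\|_{\rm op}\,\|OA-A\|_F/\sigma_{\min}(A).$$

The matrices $OA$ and $A$ have the same quantization, so $E\|OA-A\|_F^2=o(n_0^2)$. By the standard singular value bounds for Gaussian matrices, $\|X_c\|_{\rm op}$ and $\sqrt{n_0}/\sigma_{\min}(A)$ are tight. Thus $\|X_c'-X_c\|_F^2/n_0\to0$ in probability, and in mean by uniform integrability. Summing over the blocks proves the claim.

Since $p$ is almost everywhere continuous, outputs $y'$ generated from $X'w$ can be coupled to differ from $y$ in $o(N)$ places on average. The triple $(w,X',y')$ has the law of the original problem. The learner draws $y''$ from the law of $y'$ given $(X',y)$ and returns the OfL posterior mean for the data $(X',y'')$. It suffices to show that this is close to the posterior mean for $(X',y')$.

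For a set $U$ of examples, let $\pi_U$ be the posterior given the examples outside $U$, and let $Z_U$ be the probability of their outputs given $X'$. Then $E[Z_U/Z_\emptyset]\le|\mathcal Y|^{|U|}$. By Markov's inequality and a union bound, $\ln(Z_U/Z_\emptyset)=o(N)$ in probability, uniformly over sets below any given size $o(N)$.

The density of $\pi_\emptyset$ with respect to $\pi_U$ is at most $Z_U/Z_\emptyset$. The law $\pi_U$ has a log-concave density relative to $N(0,I)$, so it satisfies Talagrand's inequality $W_2^2(\cdot,\pi_U)\le2\,\mathrm{KL}(\cdot\|\pi_U)$ [10]. The means of $\pi_\emptyset$ and $\pi_U$ are therefore $o(\sqrt N)$ apart in probability.

This holds for both $y'$ and $y''$. Take $U$ to be the set where they disagree, so that they share the same $\pi_U$. Their posterior means then differ by $o(\sqrt N)$ in probability, and in mean square by uniform integrability. ∎

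Some comments on related work are in order. Manoel *et al.* [11] found the limits of streaming inference among procedures that pass on only the marginals of the weights. Lower bounds for arbitrary bounded-memory learners were obtained by Raz [12] for parities and by Sharan, Sidford and Valiant [13] for regression. Recent work gives the order $N\ln(1/\epsilon)$ for noiseless Gaussian regression with $O(N^2)$ bits [14], and superlinear memory bounds for non-Gaussian component analysis [15]. The bounds in [12–15] concern orders of magnitude and finite memories. They do not apply to a learner holding even one exact matrix, which already solves noiseless regression from $N$ examples. Our learner may hold $o(N/\ln N)$ such matrices, and the bound is its exact learning curve.

The use of many replicas to dilute the memory is related to the high-moment arguments of [15, 16]. Solving a sequence of rank-one updates by characteristics goes back to Marchenko and Pastur [17].

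We now turn to the noiseless Boolean perceptron, $y=\mathrm{sign}\,h$, for which $\varepsilon(v)=\pi^{-1}\arcsin\sqrt v$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $u=yt/\sqrt v$ and $T(u)=1-\frac\varphi\Phi\big(u+\frac\varphi\Phi\big)$, so that $1+av=1/T(u)$. Define

$$c_1=\int\Phi\,(1-T)\,du=\int\frac{\varphi^2}\Phi\,du\approx0.903,\qquad c_2=-\int\Phi\ln T\,du\approx1.336 .$$

**Corollary.** *For the noiseless perceptron, the best limiting generalization error of learners with $L(S+N\ln N)=o(N^2)$ satisfies*

$$\lim_{\alpha\to\infty}\alpha\,\varepsilon(v(\alpha))=\frac{\sqrt{2/\pi}}{c_2}\approx0.597 .$$

*Proof.* By (3), $v$ is strictly decreasing. It tends to zero, since otherwise the integral there would diverge. Let $\tau=-\ln v(\alpha)$, and let $\nu$ be the image of the measure $\sqrt{v(s)}\,ds$ under $s\mapsto-\ln v(s)$. With $A=1/T-1$, equation (3) becomes

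$$1-e^{-\tau}=\int_0^\tau k_{\tau'}(\tau-\tau')\,\nu(d\tau'),\qquad k_{\tau'}(x)=v^{-1/2}E_v\frac A{e^x+A}\Big|_{v=e^{-\tau'}} .$$

The variable $u$ has density $2\lambda\Phi(u)\varphi(\lambda u)$, where $\lambda^2=v/(1-v)$, and $\Phi A$ is integrable. So $e^xk_{\tau'}(x)$ is bounded above and away from zero for $x\ge0$. As $\tau'\to\infty$ it converges uniformly to $e^xk(x)$, where

$$k(x)=\sqrt{2/\pi}\int\frac{\Phi A}{e^x+A}\,du,\qquad \int_0^\infty k=\sqrt{2/\pi}\;c_2 .$$

It follows that $\nu$ is uniformly bounded on unit intervals. Every vague limit $\nu_\infty$ of its translates as $\tau\to\infty$ satisfies $k*\nu_\infty=1$ almost everywhere, with $k=0$ on the negative axis.

The Fourier transform of $k$ has no real zero. Indeed $\int k>0$ and $k'<0$, so for $\omega\ne0$

$$\omega\int_0^\infty k(x)\sin\omega x\,dx=\int_0^\infty(-k'(x))(1-\cos\omega x)\,dx>0 .$$

Wiener's theorem [18] says that convolution with such a kernel annihilates no nonzero bounded function. Applied to mollifications of $\nu_\infty-dx/\!\int k$, it gives $\nu_\infty=dx/\!\int k$. Hence

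$$\alpha\sqrt{v(\alpha)}=\int_0^\tau e^{-(\tau-\tau')/2}\,\nu(d\tau')\to\frac2{\int k}=\frac{\sqrt{2\pi}}{c_2},$$

and $\varepsilon(v)\sim\sqrt v/\pi$ completes the proof. ∎

The classical OnL and OfL constants are $\sqrt{2/\pi}/c_1\approx0.883$ and half of that. Two integrations by parts give $-\int\Phi\ln\Phi\,du=c_1$. For small $v$, an example therefore carries $\mathcal I\sim c_1\sqrt{2v/\pi}$ nats. The shift of the mean accounts for $\frac12vE_vg^2\sim\frac12\mathcal I$, which is the classical factor of two in terms of information. Mean and covariance together account for $J\sim(c_2/2c_1)\,\mathcal I\approx0.74\,\mathcal I$, and the rest is negentropy. The strict inequalities $c_1<c_2<2c_1$ follow from $1-T<-\ln T$ and from (5).

It was expected in [6] that the tensorial rule would perform asymptotically like the optimized scalar rule, because the off-diagonal entries of $C$ are small. In the noiseless case the corollary shows that it does strictly better. Its error is about $1.352$ times the OfL error rather than twice, and no learner below the threshold can reduce that factor.

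To conclude, for Gaussian inputs and log-concave teachers with finitely many outputs, the step-by-step Kullback–Leibler projection is optimal at every fixed $\alpha$ among all learners with $L(S+N\ln N)=o(N^2)$. For $S\ge N\ln N$ and $L\le N$, the change from its mean square error to that of OfL takes place when $LS$ is of order $N^2$.

Two questions remain. The first is the optimal error when $LS/N^2$ tends to a positive constant. The second concerns teachers that are not log-concave, such as the perceptron with flipped labels. Lemma 3 does not use log-concavity, but the weights $a$ can then be negative and our proof of Lemma 1 no longer applies.
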